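# When Max Is Imprecise Too: Undecidability in 1-Clock Robust Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust weighted timed game (WTG), player Max may lengthen each delay of player Min by at most $p$, while his own delays are exact. The robust value is the limit of the values as $p$ tends to $0$. Its threshold problem was recently shown decidable for 1-clock WTGs with a bounded clock and no state of value $-\infty$. We ask what happens when Min may in turn lengthen the delays of Max by at most $rp$, for a fixed rational $r>0$. For every such $r$, and within the same class of games, we prove that the limit may fail to exist, that it can be any limit-computable real, and that it cannot be approximated even when it is known to be $0$ or $1$. These results use resets and negative weights. For reset-free games with non-negative weights, it remains undecidable whether the value is strictly below a threshold for all small $p$.

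## 1 Introduction

**Weighted Timed Games.** Weighted timed games (WTGs) [1, 5] are played by Min and Max on a timed automaton whose locations and transitions carry integer weights. Min wants to reach a target as cheaply as possible, and the value problem asks whether she can stay below a given threshold. The problem is undecidable with two clocks [11]. The value cannot even be approximated in general [10], although it can in time-bounded games [18].

With a single clock the value is computable. This was shown first for non-negative weights [6] and then for arbitrary weights [15]. The problem is nevertheless PSPACE-hard [8].

**Robustness.** An optimal strategy may require infinite precision. Robust semantics rule this out by letting Max perturb the delays of Min by at most $p$. The value is monotone in $p$, and its limit at $0$ is the robust value. When guards are checked before the perturbation, the associated problem is undecidable with ten clocks [7], and even with five [9]. We follow the conservative semantics, in which a guard must hold after every perturbation. There, the problem is decidable for acyclic and divergent WTGs [14]. Bertrand, Gautrin and Parreaux [3] recently proved it decidable for 1-clock WTGs with a bounded clock and no state of exact value $-\infty$.

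In all these works Max remains infinitely precise. The copy game of [3] makes this visible: Max is given transitions with punctual guards $x=b$, which stand for pushing the clock so close to $b$ that Min misses every deadline there. One may object to such a strategy of Max for the same reason that one objects to a punctual strategy of Min. This suggests a question that, to our knowledge, has not been studied. *What is the robust value of a 1-clock WTG if Max must also tolerate perturbations?*

**Contribution.** We let Min perturb the delays of Max by at most $rp$. The case $r=0$ is the semantics of [3], and $r=1$ treats both players alike. We show that decidability is lost for every rational $r>0$, however small. Given any computable sequence of rationals in $[0,1]$, we build a 1-clock WTG whose value, as $p\to0$, has the same lower and upper limits as the sequence. The game satisfies both assumptions of [3], and it uses resets and negative weights. A weaker undecidability result holds with neither.

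The reason is that each player can now force the other to spend a little time in a location. These small delays act as the ticks of a second clock, and their costs can be made to cancel exactly. The value functions then carry out a computation of length $\Theta(1/p)$.

Several ingredients have precedents. Storing data in the shape of 1-clock value functions, and using extreme rates to discourage waiting, comes from [8]. Simulating machines by piecewise linear maps is classical [13, 16], and evaluating circuits by value iteration appears in [2]. Resetting cycles of tiny negative weight, which Min repeats until Max gives up, appear in [4, 15]. The new ingredients are a cyclic 1-clock gadget that computes exactly for every small $p$, and a loop that turns the decay rate of its output into a value.

## 2 Two-Sided Robust Weighted Timed Games

There is a single clock $x$. A *guard* is an interval with bounds in $\mathbb N\cup\{+\infty\}$.

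**Definition 1.** A *WTG* is a tuple $\mathcal G=\langle L_{\mathsf{Min}},L_{\mathsf{Max}},L_T,\Delta,\mathsf{wt}\rangle$. Its finite set $L$ of locations is partitioned into those of Min, those of Max, and targets. The finite set $\Delta$ consists of transitions $(\ell,I,Y,\ell')$ with a guard $I$ and a reset set $Y\subseteq\{x\}$. The weight function is $\mathsf{wt}\colon L\cup\Delta\to\mathbb Z$.

We call $\mathsf{wt}(\ell)$ the *rate* of $\ell$. The clock is *bounded* if all guards are bounded.

**Definition 2.** Let $p,q\ge0$. In the *$(p,q)$-robust semantics*, a move from a non-target configuration $(\ell,\nu)$ is made as follows. Put $\pi=p$ if $\ell\in L_{\mathsf{Min}}$, and $\pi=q$ otherwise.

1. The owner of $\ell$ chooses a transition $\delta=(\ell,I,Y,\ell')$ and a delay $t\ge0$ with $[\nu+t,\nu+t+\pi]\subseteq I$.
2. The opponent chooses a perturbation $\varepsilon\in[0,\pi]$.
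3. The play moves to $(\ell',(\nu+t+\varepsilon)[Y:=0])$, with weight $(t+\varepsilon)\,\mathsf{wt}(\ell)+\mathsf{wt}(\delta)$.

The weight of a maximal play is the sum of the weights of its moves if it reaches a target, and $+\infty$ otherwise. A strategy selects a player's moves and perturbations as a function of the history. We write $\mathsf{rVal}^{p,q}(\ell,\nu)$ for the infimum over strategies of Min of the supremum over strategies of Max of the resulting weight.

Thus $\mathsf{rVal}^{0,0}$ is the exact value, and $\mathsf{rVal}^{p,0}$ is the $p$-robust value of [3]. For a ratio $r>0$ and an initial location $\ell_0$, the *two-sided robust value* is $\lim_{p\to0^+}\mathsf{rVal}^{p,rp}(\ell_0,0)$, if this limit exists.

**Example 3.** Let $\ell_0$ belong to Min with rate $1$, and $\ell_1$ to Max with rate $0$. The transitions are $\ell_0\to\ell_1$ with guard $[0,1]$, $\ell_1\to\ell_0$ with guard $[0,2]$, and $\ell_0\to\text{target}$ with guard $[1,3]$. They have no weights or resets.

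If $q=0$, Max leaves $\ell_1$ at once and Min pays at least $1$. If $q>0$, Min can hold him in $\ell_1$ for a time $q$ at every visit, while he can hold her in $\ell_0$ for a time $p$. The value is then $p/(p+q)+O(p+q)$, so the two-sided robust value is $1/(1+r)$.

Our main result is the following.

**Theorem 4.** *Let $r>0$ be rational. From an algorithm that outputs rationals $\omega_1,\omega_2,\ldots\in[0,1]$, one can compute a 1-clock WTG and a location $\ell_0$ such that*
$$\liminf_{p\to0^+}\mathsf{rVal}^{p,rp}(\ell_0,0)=\liminf_{j}\omega_j,\qquad \limsup_{p\to0^+}\mathsf{rVal}^{p,rp}(\ell_0,0)=\limsup_{j}\omega_j .$$
*The clock is bounded, all guards are closed, and no configuration has exact value $-\infty$.*

A real is *limit-computable* if it is the limit of a computable sequence of rationals. The following consequences are derived in Appendix A.

**Corollary 5.** *Let $r>0$ be rational, and consider 1-clock WTGs with a bounded clock and no configuration of exact value $-\infty$.*

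1. *The two-sided robust value need not exist, and deciding its existence is $\Pi^0_3$-hard.*
2. *Under the promise that it exists and equals $0$ or $1$, it is undecidable which case holds.*
3. *Every limit-computable real is the two-sided robust value of such a game. In particular, this value can be non-computable.*

By item 2, replacing the limit by a lower or an upper limit does not restore decidability or approximability. Part of the difficulty survives in much simpler games.

**Theorem 6.** *Let $r>0$ be rational. Given a reset-free 1-clock WTG with a bounded clock and non-negative weights, a location $\ell_0$ and an integer $\lambda$, it is undecidable whether $\mathsf{rVal}^{p,rp}(\ell_0,0)<\lambda$ for all sufficiently small $p>0$.*

The proof of Theorem 4 has three steps.

1. We encode $(\omega_j)$ in the decay rate of a network of min, max and averaging nodes (Section 3).
2. We build a reset-free game whose value functions display the run of this network, backwards in time from $x=1$ (Section 4).
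3. The resulting value is exponentially small in $1/p$. We make Min pay it in a resetting loop, where she can earn it back by waiting. The time she must wait determines the value of the whole game (Section 5).

From now on $r$ is fixed, and we put
$$q=rp,\qquad h=p+q,\qquad \alpha=\frac ph=\frac1{1+r},\qquad \beta=\frac qh=1-\alpha .$$
We assume $0<h\le1$ and call $h$ a *tick*. Intermediate games may have non-integer weights. We restore integer weights at the end by scaling.

## 3 Simulation of Counter Machines by Averaging Networks

Our *counter machines* are deterministic and never stop. They have finitely many states and finitely many counters over $\mathbb N$, initially zero. The current state and the set of counters equal to zero determine a *rule*. The rule gives the next state and adds $-1$, $0$ or $1$ to each counter, never decrementing a zero counter. Some rules are *marked*, and $m(k)$ is the number of marked steps among the first $k$.

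The first lemma, proved in Appendix B, is a real-time variant of a known fact about densities of computable sets [12].

**Lemma 7.** *From an algorithm that outputs rationals $\omega_1,\omega_2,\ldots\in[0,1]$, one can compute a counter machine such that $m(k)/k$ has the same lower and upper limits as $(\omega_j)$.*

Game values depend monotonically on the values of successors, and never amplify their differences. We therefore simulate machines using operations with the same two properties.

**Definition 8.** A *network* is a finite set of nodes. Each node $v$ has a rational initial value $z_v^0\in[-1,1]$, an integer *slope* $s_v\in[-4,4]$, two input nodes $v',v''$, and an operation $\mathrm{op}_v\in\{\min,\max,\mathrm{avg}\}$, where $\mathrm{avg}(a,b)=(a+b)/2$. We require that:

- if $\mathrm{op}_v\in\{\min,\max\}$, then $s_{v'}=s_{v''}=s_v$;
- if $\mathrm{op}_v=\mathrm{avg}$, then $s_v\in\{1,2,3\}$, $s_{v'}=s_v-1$ and $s_{v''}=s_v+1$.

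The *run* of the network is given by $z_v^{n+1}=\mathrm{op}_v(z^n_{v'},z^n_{v''})$.

All values stay in $[-1,1]$. Slopes do not affect the run, and will only be used to represent it in a game. We write $\mathbf 0_s$ for a min node of slope $s$ and initial value $0$ whose inputs are both itself. The next lemma is proved in Appendix C.

**Lemma 9.** *From a counter machine one can compute integers $e\ge1$ and $D>e+1$, and a network with nodes $o,o'$ of slope $2$, such that for all $n\geq 0$ and $k=\lceil n/D\rceil$,*
$$z_o^n=2^{-ek-m(k)},\qquad z_{o'}^n=2^{-ek}\bigl(2^{-m(k)}-1\bigr).$$

## 4 Transformation into a 1-Clock Game

We measure time by $y=(1-\nu)/h$, the number of ticks left until the clock reaches $1$. We measure weights in units of $h$. In these coordinates, the equations satisfied by the value functions will not depend on $p$.

### Delay systems and their games

A function $\mathbb R\to\mathbb R$ is *tame* if it is $40$-Lipschitz and constant on $(-\infty,0]$. A *window* is a closed interval of length $\alpha$. For tame $f$ and $s\ge0$, let
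$$E_sf(y)=\inf_{\text{window }I\subseteq(-\infty,y]}\ \max_{u\in I}\ \bigl(s(y-u)+f(u)\bigr).$$
This describes a move of Min at rate $s$: she picks the window and Max picks a point in it.

Moving a window inside $(-\infty,0]$ further left does not help Min. By compactness, the infimum is therefore attained by a window whose right end lies in $[\min(y,0),y]$. The function $E_sf$ is tame, being an infimum of maxima of right translates of $f$ plus constants. We also put
$$H_s(y)=\begin{cases}s\,(\max(y,0)+\alpha)&\text{if }s\ge0,\\ s\,(\max(y,0)+\beta)&\text{if }s<0.\end{cases}$$

**Definition 10.** A *delay system* has finitely many unknown functions. Each unknown $f$ has one equation, of one of the following forms, where the $f_i$ are unknowns and $s,c\in\mathbb Q$:

- a *ramp* $f=H_s+\gamma$, with $|s|\le40$ and a real *offset* $\gamma$;
- a *gate* $f(y)=c+\min_i f_i(y-1)$ or $f(y)=c+\max_i f_i(y-1)$;
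- an *envelope* $f=E_sf_1$, with $s\ge0$.

Some arguments of min gates are declared *feedback*. Every gate must have a non-feedback argument, and every cyclic dependency must pass through a feedback argument.

A *solution* consists of tame functions satisfying the equations such that, for $y\le1$, the minimum in every min gate is attained by a non-feedback argument.

Offsets are $0$ unless stated otherwise. The *game of a delay system* has one target, no resets, and a location $\ell_f$ for each unknown $f$.

- **Ramp.** The location $\ell_f$ has rate $s$. It belongs to Min if $s\ge0$, and to Max otherwise. Its only transition, called *final*, leads to the target and has weight $h\gamma$.
- **Min gate.** Let $K=40+|c|$. The location $\ell_f$ belongs to Min and has rate $(K+c)/\alpha$. For each $i$ there is a path $\ell_f\to\ell_{f,i}\to\ell_{f_i}$, where $\ell_{f,i}$ is a new location of Max with rate $-K/\beta$.
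- **Max gate.** The paths are the same. Now $\ell_f$ belongs to Max with rate $-K/\beta$, and each $\ell_{f,i}$ belongs to Min with rate $(K+c)/\alpha$.
- **Envelope.** The location $\ell_f$ belongs to Min, has rate $s$, and has one transition, to $\ell_{f_1}$.

Non-final transitions have weight $0$. A transition $\ell_f\to\ell_{f,i}$ is a *feedback transition* if $f_i$ is a feedback argument. The other transitions form an acyclic graph. Let $\mathrm{rk}(\ell)\ge1$ be the number of locations on a longest path of this graph ending in $\ell$. The guard of a transition leaving $\ell$ is
$$[0,1]\ \text{ if it is feedback},\qquad [1,\mathrm{rk}(\ell)+1]\ \text{ if it is final},\qquad [0,\mathrm{rk}(\ell)+1]\ \text{ otherwise}.$$

When all offsets are $0$, this game does not depend on $p$. The gates are where $q>0$ is needed: the time that Min forces Max to spend at rate $-K/\beta$ refunds the cost of her own imprecision. Appendix D proves that the construction is correct.

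**Proposition 11.** *Fix a solution of a delay system and an unknown $f$. In the game of the system, under the $(p,q)$-robust semantics and starting from $(\ell_f,0)$:*

1. *Min can ensure that the target is reached with weight at most $hf(1/h)$;*
2. *Max can ensure that every play reaching the target has weight at least $hf(1/h)$.*

### Running a network in a delay system

For $n\ge0$, let $y_n=20(n+1)$, and let *cell $n$* be the interval $[y_n-3,y_n+3]$. Put $W(t)=40(|t|-2)$. The *signal* of a node $v$ is the function $F_v$ that equals $40$ outside the cells and satisfies
$$F_v(y_n+t)=\max\bigl(W(t),\,z_v^n+s_vt\bigr)\qquad(|t|\le3).$$
Each cell thus contains a pit, whose floor is a line storing $z_v^n$.

For $|t|\le3$ we have $|z_v^n+s_vt|\le13$. Also $W(\pm3)=40$, and $W(t)\le-20$ for $|t|\le3/2$. Hence $F_v$ is tame, takes values in $[-13,40]$, and coincides with the line for $|t|\le3/2$. Two such lines form a valley, whose depth is determined by the average of their data.

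**Lemma 12.** *Let $v',v''$ have slopes $s-i$ and $s+i$, with $i\in\{1,2\}$. Let $a=z^n_{v'}$, $b=z^n_{v''}$ and*
$$\varphi(t)=\max(F_{v'},F_{v''})(y_n+t)-st.$$
*The maximum of $\varphi$ on any window in $[-3,3]$ is at least $(a+b+i\alpha)/2$. Equality holds for some window in $[-3/2,3/2]$.*

*Proof.* Let $t^*=(a-b)/(2i)\in[-1,1]$. For $|t|\le3$,
$$\varphi(t)\ge\max(a-it,\,b+it)=\frac{a+b}2+i\,|t-t^*|,$$
with equality for $|t|\le3/2$. Every window has a point at distance at least $\alpha/2$ from $t^*$. The window centred at $t^*$ gives equality. ∎

When this valley is the only one within cheap reach, an envelope of rate $s$ turns it into a line of slope $s$ storing $(a+b)/2$. Gates then shift that line into the next cell. Appendix E makes this precise.

**Proposition 13.** *From a network one can compute a delay system, with zero offsets, that has a solution containing all the signals $F_v$.*

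## 5 Recovering the Sequence in the Robust Value

### A small cost and a small gain

Let $o$ be a node of slope $2$ in a network. Add the node $\mathbf 0_{-2}$, and define
$$g_o=\max(F_o,F_{\mathbf 0_{-2}}),\qquad P_o(y)=E_0g_o(y-2)-\alpha .$$

We also use a second, fixed network. Besides zero nodes, it has a node $v=\mathrm{avg}(\mathbf 0_0,w)$ of slope $1$ and a node $w=\mathrm{avg}(v,\mathbf 0_3)$ of slope $2$, both with initial value $-1$. Thus $z_w^n=-2^{-n}$. For a rational $\chi\in(0,1]$, chosen later, and a real $T\ge0$, define
$$X_T=H_{-\chi}+\chi T,\qquad Q_T(y)=E_0\bigl(\max(g_w,X_T)\bigr)(y-2)-\alpha .$$

The function $X_T$ is a ramp with offset $\chi T$. Each of $P_o$ and $Q_T$ is added to the system of Proposition 13 by a max gate, an envelope and a one-argument gate.

**Lemma 14.**

1. *If $N=\lfloor y/20\rfloor\ge2$, then $\frac12\min_{n\le N}z_o^n\le P_o(y)\le\frac12\min_{n\le N-2}z_o^n$.*
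2. *Let $n_0=\lfloor T/20\rfloor$ and $J=\lceil1/\chi\rceil$. If $y\ge T+20J+45$, then $-2^{-n_0+J}\le Q_T(y)\le-2^{-n_0-J-2}$.*

*Proof.* Apply Lemma 12 with $s=0$ and $i=2$. The maximum of $g_o-\alpha$ on a window inside cell $n$ is at least $z_o^n/2$, with equality for one such window. On a window contained in no cell, it is at least $39$. The same holds for $g_w$.

For item 1, the cells $n\le N-2$ lie to the left of $y-2$, and the cells $n>N$ lie to its right.

For item 2, recall that $X_T(u)=\chi(T-\beta-u)$ for $u\ge0$. Cell $n_0+J+1$ lies between $T+20J$ and $y-2$. On it we have $X_T\le-20<g_w$, which gives the upper bound. The cells $n\le n_0-J-2$ lie to the left of $T-20J-1$, so $X_T\ge20$ on them. Windows in the remaining cells give at least $-2^{-n-1}\ge-2^{-n_0+J}$. ∎

### Proof of Theorem 4

Apply Lemma 7 to the sequence $(1-\omega_j)$, and then apply Lemma 9. Let $\mathcal H_1$ be the game of the system for $P_o$, with initial location $\ell_P$. Let $\mathcal H_2$ be the game of the system for $Q_0$, with initial location $\ell_Q$. We call the final transition of the ramp $X_0$ the *exit*.

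**The loop.** Add a location $\ell_1$ of Min, with rate $0$ and two transitions of guard $[0,1]$ and weight $0$. One leads to the target. The other resets the clock and leads to $\ell_P$.

Redirect the final transitions of $\mathcal H_1$ to $\ell_Q$. Redirect those of $\mathcal H_2$, except the exit, to $\ell_1$. All redirected transitions reset the clock. A *round* starts in $(\ell_1,0)$, crosses $\mathcal H_1$ and $\mathcal H_2$, and then either returns to $(\ell_1,0)$ or takes the exit.

**Bounding the value.** For $\theta\ge0$, let
$$\kappa(\theta)=h\bigl(P_o(1/h)+Q_{\theta/h}(1/h)\bigr).$$
The game of the system for $Q_{\theta/h}$ is $\mathcal H_2$ with an extra weight $\chi\theta$ on the exit. By Proposition 11, Min can therefore ensure that each round either returns with weight at most $\kappa(\theta)$, or exits with weight at most $\kappa(\theta)-\chi\theta$. Max can ensure the opposite inequalities for every completed round.

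Suppose $\kappa(\theta)<0$. Min plays $\lceil\chi\theta/|\kappa(\theta)|\rceil$ rounds and then goes to the target. Whether or not the exit is taken earlier, the total weight is at most $-\chi\theta$.

Suppose $\kappa(\theta)\ge0$. Then the strategy of Max gives weight at least $-\chi\theta$ to every play. Hence
$$\kappa(\theta)<0\ \Rightarrow\ \mathsf{rVal}^{p,q}(\ell_1,0)\le-\chi\theta,\qquad \kappa(\theta)\ge0\ \Rightarrow\ \mathsf{rVal}^{p,q}(\ell_1,0)\ge-\chi\theta. \tag{1}$$

**Locating the change of sign.** Below, implicit constants depend on the game but not on $h$ or $\theta$. Put
$$N=\Bigl\lfloor\frac1{20h}\Bigr\rfloor,\qquad k=\Bigl\lceil\frac ND\Bigr\rceil,\qquad \vartheta=20h\,\bigl(ek+m(k)\bigr)=\frac{e+m(k)/k}{D}+O(h).$$
Since $e\ge1$ and $e+1<D$, the number $\vartheta$ stays in a compact subset of $(0,1)$ for small $h$. For small $h$ and $\theta$ near $\vartheta$, Lemmas 9 and 14 give
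$$P_o(1/h)=2^{-\vartheta/(20h)+O(1)},\qquad Q_{\theta/h}(1/h)=-2^{-\theta/(20h)+O(1)}.$$
So there is a constant $C$ such that $\kappa(\vartheta-Ch)<0\le\kappa(\vartheta+Ch)$ for all small $h$. By (1),
$$\mathsf{rVal}^{p,q}(\ell_1,0)=-\frac{\chi}{D}\Bigl(e+\frac{m(k)}k\Bigr)+O(h).$$

**Restoring integer weights.** Only the rate of the exit ramp depends on $\chi$. Let $\Lambda\ge D$ be a common denominator of all other rates. Choose $\chi=D/\Lambda$, and multiply all rates by $\Lambda$. They become integers, and the value is multiplied by $\Lambda$.

Finally, add a location $\ell_0$ of Min with rate $0$. Give it one resetting transition to $\ell_1$, with guard $[0,1]$ and weight $e+1$. Then
$$\mathsf{rVal}^{p,rp}(\ell_0,0)=1-\frac{m(k)}k+O(p).$$
As $p\to0$, the index $k$ tends to infinity through all large integers. Both equalities of the theorem now follow from Lemma 7.

**Checking the assumptions.** All guards are closed and bounded. In the exact semantics, let Max choose the branch of $X_0$ whenever he is at its gate. Every path from $\ell_Q$ leads through this gate, so from any configuration the play has a bounded number of resets, and hence a bounded duration. Transition weights are non-negative, so the weight of the play is bounded below. No configuration has exact value $-\infty$. ∎

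### Proof of Theorem 6

It is undecidable whether a counter machine ever makes a marked step. Take the node $o'$ of Lemma 9. By Lemma 14, for all large $y$ we have $P_{o'}(y)<0$ if a marked step occurs, and $P_{o'}(y)=0$ otherwise. Scale the game of the system for $P_{o'}$ by a common denominator $\Lambda$ of its rates. It is reset-free, and by Proposition 11 its value is $\Lambda hP_{o'}(1/h)$.

It remains to remove negative rates. Let $M$ be the largest guard bound. Choose a positive integer $K$, at least the absolute value of every rate, with $Kr\in\mathbb N$. Add $K$ to all rates, and redirect the final transitions into a path
$$\ell'\xrightarrow{[0,M+1]}\ell''\xrightarrow{[0,M+2]}\text{target},$$
where $\ell'$ belongs to Max with rate $K$, and $\ell''$ belongs to Min with rate $Kr$.

From $(\ell',\nu)$ with $\nu\le M$, Max waits until $M+1-q$ and Min does not perturb. She then leaves $\ell''$ at once and pays $Krp=Kq$. These choices are optimal, and they cost $K(M+1-\nu)$ in total. The increase of the rates has already added $K\nu$ to the weight of the play.

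The new value is therefore $\lambda+\Lambda hP_{o'}(1/h)$, with $\lambda=K(M+1)$. It is below $\lambda$ for all small $p$ exactly when a marked step occurs. ∎

## 6 Conclusion

The decidability of the robust value problem for 1-clock WTGs depends on Max being exact. Once his imprecision is a positive rational multiple of that of Min, the limit need not exist. When it does exist, it can be any limit-computable real.

We have proved lower bounds only. We do not know whether every finite two-sided robust value is limit-computable. Our loop needs both resets and negative weights, and the games of Theorem 6 all have limit $\lambda$. It thus remains open whether the limit exists and is computable for reset-free games, or for games with non-negative weights. Irrational ratios $r$ are also open, since our gates cancel the costs of the two players exactly.

## A Proof of Corollary 5

Each item applies Theorem 4 to a suitable sequence.

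1. Finiteness of a computably enumerable set is $\Sigma^0_2$-complete [17]. It is therefore $\Pi^0_3$-hard to decide whether all sets of a uniformly enumerable family $(U_i)_{i\geq 0}$ are finite. Enumerate the family. Output $2^{-i}$ whenever $U_i$ gains an element, and output $0$ at every stage as well. This sequence converges if and only if every $U_i$ is finite.

2. Given a Turing machine, let $\omega_j=0$ if it halts within $j$ steps, and $\omega_j=1$ otherwise.

3. For a limit-computable real in $[0,1]$, truncate its approximations to $[0,1]$. For any other, treat its fractional part in this way and add its integer part to the weight of the transition leaving $\ell_0$. The real whose binary digits encode the halting set is limit-computable but not computable. ∎

## B Proof of Lemma 7

Write $\omega_j=A_j/B_j$ with integers $A_j$ and $B_j\ge j$, and put $A_0=B_0=0$. The machine runs two processes in parallel on disjoint counters. Counters can be renamed, or exchanged between the processes, in a single step, by storing their current roles in the finite control.

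In phase $j$, the *emitter* holds $A_j$ and $B_j-A_j$, and repeats blocks of $B_j+1$ steps. In a block, it transfers the first number to a spare counter using marked steps. It then transfers the second using unmarked steps, and spends one unmarked step renaming its counters.

Meanwhile, the *loader* computes the next pair, idles, and raises a flag. At the end of the current block the emitter receives the new pair, and phase $j+1$ begins.

Let $t_j$ be the starting time of phase $j$. An additional counter is incremented at every step. At each change of phase it is handed to the loader in exchange for an empty one. The loader thus knows $t_j$, and it can idle long enough to ensure
$$t_{j+1}\ge(j+1)(t_j+B_{j+1}+1).$$

For $j\ge1$ and $t_j\le k\le t_{j+1}$, counting complete blocks gives
$$\Bigl|m(k)-m(t_j)-(k-t_j)\frac{A_j}{B_j+1}\Bigr|\le B_j+1\le\frac kj .$$
Since $|A_j/(B_j+1)-\omega_j|\le1/j$, it follows that
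$$\frac{m(k)}k=\frac{t_j}k\cdot\frac{m(t_j)}{t_j}+\Bigl(1-\frac{t_j}k\Bigr)\omega_j+O(1/j).$$
Taking $k=t_{j+1}$ yields $m(t_{j+1})/t_{j+1}=\omega_j+O(1/j)$. Substituting this back shows that, throughout phase $j\geq2$, the ratio $m(k)/k$ is within $O(1/j)$ of a convex combination of $\omega_{j-1}$ and $\omega_j$. These two facts give the equality of the lower limits and of the upper limits. ∎

## C Proof of Lemma 9

**One step as a circuit.** Encode the configuration after $k$ steps by $\xi_k=(b,c,\rho,\rho-1)$. Here $b$ is the indicator vector of the state, $c$ is the vector of counters, and $\rho=2^{-m(k)}$. The entries of $\xi_0$ lie in $\{0,1\}$.

Let $u=\sum_i b_i$. For a rule $\iota$ with source state $i$ and set of zero counters $Z$, put
$$a_\iota=\min\bigl(\{b_i\}\cup\{c_j: j\notin Z\}\cup\{u-\min(u,c_j): j\in Z\}\bigr).$$
On $\xi_k$, this equals $1$ if the rule applies and $0$ otherwise. Write $\mathrm{inc}_{\iota,j}$ for the change that $\iota$ makes to counter $j$. Let $\Phi$ be the map with coordinates
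$$2\sum_{\iota\text{ enters }i}a_\iota,\qquad 2\Bigl(c_j+\sum_\iota\mathrm{inc}_{\iota,j}\,a_\iota\Bigr),\qquad \rho^+=2\rho-\min\Bigl(\rho,\sum_{\iota\text{ marked}}a_\iota\Bigr),\qquad \rho^+-2u .$$
As $0<\rho\le1$, we have $\Phi(\xi_k)=2\xi_{k+1}$. The map $\Phi$ is computed by a circuit over $+$, $-$, $\min$ and the constant $0$. It is thus positively homogeneous, and $\Phi^k(\xi_0)=2^k\xi_k$.

**Removing subtraction.** Carry every wire together with its negative, using $-\min(a,b)=\max(-a,-b)$. This gives a circuit over $+$, $\min$, $\max$ and $0$ that maps $(\xi,-\xi)$ to $(\Phi(\xi),-\Phi(\xi))$.

Pad it with copies $\min(a,a)$ into $d\geq1$ layers, each reading only the previous layer and the constant $0$. Let the first layer read its inputs from the last.

**Replacing sums by averages.** Every circuit operation can be written $\mathrm{op}(a,b)+\mathrm{op}'(a',b')$ with $\mathrm{op},\mathrm{op}'\in\{\min,\max\}$, allowing repeated or zero arguments. Replace it by five nodes:
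$$v_1=\mathrm{op}(a,b),\quad v_2=\mathrm{op}'(a',b'),\quad v_3=\mathrm{avg}(\mathbf 0_0,v_1),\quad v_4=\mathrm{avg}(v_2,\mathbf 0_4),\quad v_5=\mathrm{avg}(v_3,v_4).$$
Their slopes are $2,2,1,3,2$, and the constant $0$ is read from $\mathbf 0_2$. After three steps, $v_5$ holds a quarter of the desired result.

Let $D=3d$ and $e=2d-1$. Each node other than a zero node has a *position* modulo $D$, and reads only zero nodes and nodes of the preceding position. The outputs of the last layer have position $0$.

Consider the run $\hat z$ that starts with $(\xi_0,-\xi_0)$ at position $0$ and with zero elsewhere. By homogeneity, at time $Dk$ position $0$ holds
$$4^{-dk}2^k(\xi_k,-\xi_k)=2^{-ek}(\xi_k,-\xi_k).$$

**Obtaining an output at every step.** Put $z_v^n=\hat z_v^{n'}$, where $n'$ is the least integer $\ge n$ congruent to the position of $v$. Zero nodes stay at $0$. Since each node reads from the preceding position, $z$ satisfies the recurrence of the network. We take $z^0$ as the initial values. The nodes $o$ and $o'$ are those at position $0$ that hold $\rho$ and $\rho-1$. ∎

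## D Proof of Proposition 11

**Available moves.** Every configuration $(\ell,\nu)$ reachable from $(\ell_f,0)$ satisfies $\nu\le\mathrm{rk}(\ell)$. Indeed, a feedback transition ends with $x\le1$. Any other transition from $\ell$ to $\ell'$ ends with $x\le\mathrm{rk}(\ell)+1\le\mathrm{rk}(\ell')$.

Since $h\le1$, in such a configuration the owner may aim at:

- the clock value $\max(\nu,1)$, for a final transition;
- the clock value $\nu$, for a feedback transition, provided $y=(1-\nu)/h\ge1$;
- any clock value in $[\nu,\max(\nu,1)]$, for any other transition.

In particular, no non-target deadlock is reachable.

**A potential.** Attach a function $g_\ell$ to each location. Take $0$ for the target and $f$ for $\ell_f$. For $\ell_{f,i}$, take $-K+f_i(y-\beta)$ if it belongs to Max, and $K+c+f_i(y-\alpha)$ if it belongs to Min. All these functions are $40$-Lipschitz.

The *potential* of a finite play ending in $(\ell,\nu)$ is its accumulated weight plus $h\,g_\ell((1-\nu)/h)$. We show that, at every move, Min can keep the potential from increasing and Max can keep it from decreasing.

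Consider a move from a location of rate $w$ to a location $\ell'$. Let $t$ be its duration in ticks, perturbation included. For a non-final transition, we must compare $g_\ell(y)$ with
$$\psi(t)=wt+g_{\ell'}(y-t).$$

*Gate locations of Min.* Here $w\ge40$, so $\psi$ is non-decreasing. It is optimal for Max to perturb fully and for Min not to wait. This yields $K+c+g_{\ell'}(y-\alpha)$. As $\alpha+\beta=1$, the minimum of this quantity over all successors is $g_\ell(y)$. A minimising transition is available to Min: all are available when $y\ge1$, and a non-feedback one is minimising when $y\le1$.

*Gate locations of Max.* Here $w\le-40$, so $\psi$ is non-increasing. It is optimal for Min to perturb fully and for Max not to wait. This yields $-K+g_{\ell'}(y-\beta)$, whose maximum over all successors is $g_\ell(y)$.

*Envelopes.* The optimum over all windows is $E_sf_1(y)=g_\ell(y)$. It is attained by a window with right end in $[\min(y,0),y]$, which corresponds to an available move.

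*Ramps.* The guard forces a delay of at least $\max(y,0)$ ticks. By the sign of $s$, it is optimal for the owner to choose this delay and for the opponent to perturb fully. The weight, including that of the transition, is $h(H_s(y)+\gamma)=hg_\ell(y)$.

**Conclusion.** The initial potential is $hf(1/h)$, and at the target the potential is the weight of the play. This proves item 2.

For item 1, it remains to show that the strategy of Min reaches the target. She always perturbs fully. Every feedback transition enters a location of Max, so it is followed by at least $q>0$ time units. Feedback transitions require $x\le1$ and there are no resets, so only finitely many are taken. The remaining transitions form an acyclic graph and no deadlock is reachable. Hence the play reaches the target. ∎

## E Proof of Proposition 13

**Equations for the signals.** Define the *seeds*
$$S_v(y)=\min\Bigl(40,\ \max\bigl(W(y-y_0),\ z_v^0+s_v(y-y_0)\bigr)\Bigr),\qquad S(y)=\min\bigl(40,W(y-y_1)\bigr).$$
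Thus $S_v$ equals $F_v$ on cell $0$, and equals $40$ elsewhere. Define the *mask* $\mu$ to be $W(y-y_n)$ on each cell $n\ge1$, and $40$ elsewhere. Finally, with $s=s_v$, let
$$R_v(y)=\begin{cases}\mathrm{op}_v(F_{v'},F_{v''})(y-20)&\text{if }\mathrm{op}_v\in\{\min,\max\},\\[2pt] E_s\bigl(\max(F_{v'},F_{v''})\bigr)(y-15)-5s-\alpha/2&\text{if }\mathrm{op}_v=\mathrm{avg}.\end{cases}$$
We claim that
$$\mu(y)=\min\bigl(S(y),\mu(y-20)\bigr),\qquad F_v(y)=\min\bigl(S_v(y),\max(\mu(y),R_v(y))\bigr). \tag{2}$$

The first identity is immediate. Outside the cells $n\ge1$, the second holds because $\mu=40$ and $F_v=S_v$. It remains to consider $y=y_{n+1}+t$ with $n\ge0$ and $|t|\le3$. There, $S_v(y)=40$ and $\mu(y)=W(t)$.

For a min or max node, both inputs have slope $s$. Hence $R_v(y)=\max(W(t),z_v^{n+1}+st)$, and (2) follows.

For an averaging node, take $\varphi,a,b$ as in Lemma 12, with $i=1$. Then
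$$E_s\bigl(\max(F_{v'},F_{v''})\bigr)(y_n+t+5)=s(t+5)+\inf_{\text{window }I\subseteq(-\infty,t+5]}\ \max_I\varphi .$$
Since $t+5\in[2,8]$, the optimal window of Lemma 12 is allowed. It gives $(a+b+\alpha)/2\le3/2$, and no window inside $[-3,3]$ gives less.

Any other allowed window contains a point $u\le8$ with $|u|>3$. Recall that $1\le s\le3$.

- If $u>-17$, then $y_n+u$ lies in no cell, so $\varphi(u)\ge40-24=16$.
- If $u\le-17$, then $\varphi(u)\ge-13+17=4$.

The infimum is therefore $(a+b+\alpha)/2$. So $R_v(y)=(a+b)/2+st=z_v^{n+1}+st$, which proves (2).

**Writing (2) as a delay system.** A chain of one-argument gates delays a function by any positive integer and adds any rational constant. Hence $R_v(\cdot+2)$ can be obtained from the signals by gates and at most one envelope, with total delay $18$ or $13$.

The functions $S_v(\cdot+1)$ and $S(\cdot+3)$ have the form $\min(40,\max_i\lambda_i)$, where each $\lambda_i$ is a rational affine function with slope in $[-40,40]$. A ramp followed by a one-argument gate gives $\lambda_i(\max(y,1)+2)$, and likewise the constant $40$. A max gate and a min gate then give
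$$\min\bigl(40,\max_i\lambda_i(\max(y,3))\bigr).$$
This is the required function, because both shifted seeds are constant on $(-\infty,3]$.

With $\mu'=\mu(\cdot+2)$, the identities (2) become three gates:
$$\begin{aligned}\mu'(y)&=\min\bigl\{S(\cdot+3),\ \mu'(\cdot-19)\bigr\}(y-1),\\ G_v(y)&=\max\bigl\{\mu',\ R_v(\cdot+2)\bigr\}(y-1),\\ F_v(y)&=\min\bigl\{S_v(\cdot+1),\ G_v\bigr\}(y-1).\end{aligned}$$
Declare the second arguments of the first and third gates to be feedback. Every cyclic dependency passes through one of them. For $y\le1$, both minima equal $40$ and are attained by the seeds.

The signals, $\mu'$ and the ramps are tame. All other unknowns are obtained from them by gates and envelopes, which preserve tameness. We therefore have a solution in the sense of Definition 10. ∎
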